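# The Price of Collusion in Multi-Player Bandits with Shareable Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Selfish players who compete for shareable resources can deviate in groups, yet the known guarantees for multi-player bandits with shareable arms cover one deviator. We determine how well a learning algorithm can resist coalitions. For every $\theta\in(0,1]$ we find the smallest factor $\rho(\theta)$ to which the gain of all coalitions with at most a fraction $\theta$ of the players can be limited. It equals $9/8$ for arbitrary coalitions and $25/24$ for coalitions of at most half of the players. The lower bound holds even with known rewards and free communication. It is matched by **Co**llusion-**R**esistant **A**pportionment (CORA), which uses no communication channel or shared random seed and never identifies the deviators. When everyone follows CORA, each player earns an equal part of the optimal social welfare up to $O(\log T)$, and a lone deviator gains only $O(\log T)$. The main tool is a divisor method of apportionment in which the players carry weights that are learned online.

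## 1 Introduction

Content creators who choose the same topic divide its audience, and radios that choose the same channel divide its capacity. Such agents must learn the values of the resources while competing for them. They need not act alone: one agency may manage many creators, and one operator may own many radios. A learning protocol is of limited use if such a group earns much more by abandoning it.

Xu et al. (2023) modeled this competition as a multi-player multi-armed bandit (MPMAB) in which the players on an arm split its reward equally in expectation. Their algorithm SMAA learns the Nash equilibrium of the one-round game, and a single deviator gains $O(\log T)$ against it. They also proved that the one-round equilibrium is strong, meaning that no coalition has a pure deviation that helps one member and hurts none. This protection does not survive repetition, because members can take turns making sacrifices for each other. A coalition can almost double its reward against SMAA (Example 3.2). Moreover, the equilibrium that SMAA learns can waste almost half of the welfare.

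In this paper we find the best protection against coalitions that any algorithm can offer. Define
$$
\gamma(u)=1+\frac{(u-l)(l+1-u)}{l(l+1)}\quad(u\ge1,\ l=\lfloor u\rfloor),
\qquad
\rho(\theta)=\sup_{u\ge 1/\theta}\gamma(u),
\tag{1}
$$
and $\rho(0)=1$. The function $\rho$ is nondecreasing, and $\rho(1/l)=1+\frac1{4l(l+1)}$ for positive integers $l$. We prove that $\rho(\theta)$ is exactly the optimal factor against coalitions of at most $\theta N$ of the $N$ players.

| Largest coalition | $N/3$ | $N/2$ | $N$ |
|---|---|---|---|
| Factor gained against SMAA | $\ge1.10$ | $\ge1.17$ | $\ge2$ |
| Optimal factor, attained by CORA | $49/48$ | $25/24$ | $9/8$ |

The upper bound faces two obstacles. First, a player never sees who shares his arm, so the compliant players must coordinate without knowing which players are compliant. We give each player a trust weight and construct an assignment to arms that protects the trust-weighted reward whatever loads occur. Online gradient ascent on the weights then constrains every possible coalition at once. Second, the players must agree on these weights although the coalition can forge any signal sent by collisions. We let each player estimate the same statistics privately and round them at a common random threshold. The threshold is extracted from the arms' rewards, which a coalition can neither predict nor alter.

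Our contributions are the following.

- We prove a weighted apportionment theorem for the one-round game, with the sharp constant $\rho$.
- We design CORA, which limits coalitions to the factor $\rho(\theta)$. Under a gap condition it also has $O(\log T)$ regret against the *optimal* welfare and keeps both single-deviator guarantees of SMAA.
- We prove that no algorithm achieves a smaller factor, for any $\theta$.

## 2 Preliminaries

### 2.1 Basic Setting

We use the model of Xu et al. (2023), with $N\ge2$ players, $K\ge2$ arms and $T\ge2$ rounds. Arm $k$ yields $X_k(t)\in[0,1]$ with mean $\mu_k>0$, and the reward vectors are i.i.d. over rounds. Player $j$ pulls $\pi_j(t)$. The *load* $M_k(t)$ is the number of players on arm $k$. Weights $w_j(t)$ are drawn i.i.d. from a distribution $\Gamma$ on $(0,1]$, independently of the rewards, and player $j$ receives
$$
R_j(t)=X_{\pi_j(t)}(t)\,\frac{w_j(t)}{\sum_{i:\pi_i(t)=\pi_j(t)}w_i(t)} .
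$$
His expected reward on arm $k$ is thus $\mu_k/M_k(t)$. He observes only $X_{\pi_j(t)}(t)$ and $R_j(t)$. He knows $N$, $K$, $T$, $\Gamma$ and his rank $j$, and he can toss private coins.

**Coalitions.** A coalition $C\subseteq[N]$ may use any joint policy. It may know the reward distributions and the entire past, including the other players' actions, observations and coins. It does not see the randomness of the current round in advance. Players outside $C$ are *compliant*.

**Other mathematical notations.** We write $\mathbb E_t$ for expectation given the past and the coalition's actions in round $t$. The ordered means are $\mu_{(1)}\ge\dots\ge\mu_{(K)}$. A *load vector* is a vector $M$ of $K$ nonnegative integers with sum $N$. Its welfare is $W(M;\mu)=\sum_k\mu_k\mathbb I[M_k>0]$. The optimal welfare $W^*=W^*(\mu)$ is the sum of the $\min\{N,K\}$ largest means. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the instance and the algorithm's inputs, but not on $T$ or the deviating policy.

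### 2.2 Evaluation Metrics

Let $\mathrm{Rew}_j(\boldsymbol s)=\mathbb E\sum_{t\le T}R_j(t)$ under the policy profile $\boldsymbol s$, and let $\mathrm{Rew}_C=\sum_{j\in C}\mathrm{Rew}_j$.

**Players' regret.** We set $\mathrm{Reg}_j(T)=TW^*/N-\mathrm{Rew}_j(\boldsymbol s)$. The benchmark $W^*/N$ is the largest that all players can reach together. It is at least the average reward in the one-round equilibrium.

**Gain of a coalition.** An algorithm specifies a profile $\boldsymbol s$ for each $N,K,\Gamma,T$.

**Definition 2.1.** An algorithm has *$\theta$-collusion factor at most $\lambda$* if, on every instance satisfying Assumption 3.1 below and for every $C$ with $|C|\le\theta N$,
$$
\sup_{s'_C}\mathrm{Rew}_C(s'_C,\boldsymbol s_{-C})\le\lambda\,\mathrm{Rew}_C(\boldsymbol s)+o(T).
$$
The *price of collusion* at $\theta$ is the infimum of such $\lambda$ over all algorithms.

Since the definition uses total rewards, it allows side payments inside the coalition.

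**Single deviators.** A profile is an *$\epsilon$-Nash equilibrium* if no player gains more than $\epsilon$ by deviating alone. It is *$(\beta,\epsilon)$-stable* (Boursier and Perchet, 2020) if every deviation by one player that costs another player at least $u\ge0$ changes the deviator's own reward by at most $\epsilon-\beta u$.

## 3 Proposed Methods

Section 3.1 solves a one-round problem with known rewards. Section 3.2 builds CORA on that solution, and Section 3.3 gives its guarantees and the matching lower bound. Section 3.4 treats coalitions of unknown size.

**Basic assumption.** The players obtain common randomness from the arms, so some arm must be random.

**Assumption 3.1.** At least one arm has a nonconstant reward.

### 3.1 Weighted Apportionment When Rewards Are Known

A *trust vector* is a point $q\in[0,1]^N$. One may read $q_i$ as the probability that player $i$ complies, and
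$$\alpha(q)=1-\frac1N\sum_iq_i$$
as the expected fraction of deviators. We seek an assignment of players to arms that secures a large trust-weighted reward for every load vector.

Write $\alpha=\alpha(q)$. If $\alpha\rho(\alpha)\ge1$ or $\mu=0$, use any fixed assignment. Otherwise put
$$
y_i=\frac{q_i}{1-\alpha},\qquad
\kappa=\frac{1-\alpha\rho(\alpha)}{1-\alpha}\in(0,1],\qquad
d(b)=\min_{m\in\mathbb Z,\ m>b/\kappa}\frac{m(m-b)}{\kappa m-b}\quad(b\ge0).
\tag{2}
$$

> **Procedure Apportion$(\mu,q)$.** Start with $b_k=0$ for every arm. Take the players in nonincreasing order of $q_i$. Assign player $i$ to an arm $a_i$ with the largest *priority* $\mu_k/d(b_k)$, and add $y_i$ to $b_{a_i}$.

Here and below, ties are broken by a fixed common rule.

**Theorem 3.1.** For every $\mu\in[0,1]^K$, every trust vector $q$ and every load vector $M$, the assignment $a=\mathrm{Apportion}(\mu,q)$ satisfies
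$$
\sum_{i=1}^N q_i\,\frac{\mu_{a_i}}{\max\{M_{a_i},1\}}\ \ge\ \bigl(1-\alpha\rho(\alpha)\bigr)\,W(M;\mu),\qquad \alpha=\alpha(q).
$$

*Remark 3.1.* See Appendix A.1 for the proof. The loads may be chosen after the assignment and need not be consistent with it. For this reason CORA never has to find out who deviated. When $q\equiv1$, we have $d(b)=b+1$ at integers. The procedure is then D'Hondt's apportionment method, and it returns the one-round equilibrium of Xu et al. (2023).

**Example 3.1.** Take three players and two arms of equal mean. Two colluders who occupy one arm each collect $3/4$ of the welfare wherever the third player goes. Their equal part is $2/3$, so they gain the factor $9/8$. For $q=(1,0,0)$, Theorem 3.1 secures the remaining $1-\frac23\cdot\frac98=\frac14$ for the trusted player.

### 3.2 Collusion-Resistant Apportionment (CORA)

The inputs are $\theta\in(0,1]$ and a convex, continuously differentiable function $\Psi$ on $[0,\theta]$ with $\Psi(\alpha)\ge\alpha\rho(\alpha)$. The value $\Psi(\alpha)$ is the part of $W^*$ that we concede to a coalition of $\alpha N$ players. The default is $\Psi(\alpha)=\rho(\theta)\alpha$. Set
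$$D=\lceil T^{1/12}\rceil,\qquad \delta=1/D,\qquad L=D^9,\qquad n=\min\{N,K-1\}.$$

For a distribution $p$ on the arms, let
$$v(p,\mu)=\max_k\mu_k\,\mathbb E\Bigl[\frac1{1+\mathrm{Bin}(N-1,p_k)}\Bigr].$$
This is the most a player can expect when all others draw their arms independently from $p$. Define
$$
\Delta(\mu)=\min\Bigl\{\mu_{(n)}-\mu_{(n+1)},\ \frac{W^*(\mu)}N-\min_pv(p,\mu)\Bigr\}.
\tag{3}
$$
At the true means the second term is positive (Lemma A.2). Hence $\Delta=\Delta(\mu)>0$ whenever $\mu_{(n)}>\mu_{(n+1)}$, and in particular whenever the means are distinct.

#### 3.2.1 Empirical Statistics

A player's share is a noisy signal of the load. It can be decoded without bias.

**Lemma 3.2.** Let $P_m$ be the law of $w_1/(w_1+\dots+w_m)$ for i.i.d. $w_i\sim\Gamma$. There are bounded functions $\chi_1,\dots,\chi_N$ with $\int\chi_m\,dP_{m'}=\mathbb I[m=m']$ for all $m,m'\in[N]$.

*Remark 3.2.* See Appendix A.2 for the proof. Under exact equal splitting, $\chi_m$ is the indicator of the share $1/m$.

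Consider $L$ consecutive rounds in which player $j$ draws his arm afresh from a distribution $\sigma_j$ with all $\sigma_j(k)\ge\delta/K$. For $g:\{0,\dots,N\}\to[0,1]$, he estimates
$$G_k[g]=\frac1L\sum_t\mu_k\,\mathbb E_t\,g(M_k(t))$$
by
$$
\hat G_{j,k}[g]=\frac1{L\sigma_j(k)}\sum_{t:\pi_j(t)=k}X_k(t)\sum_{m=1}^N\chi_m\Bigl(\frac{R_j(t)}{X_k(t)}\Bigr)\bigl[\sigma_j(k)g(m)+(1-\sigma_j(k))g(m-1)\bigr].
\tag{4}
$$
Terms with $X_k(t)=0$ are zero. The bracket corrects for his own presence, so all players estimate the same number. We use
$$
\bar W=\sum_kG_k\bigl[\mathbb I[m>0]\bigr],\qquad
V_k=G_k\Bigl[\frac1{\max\{m,1\}}\Bigr],\qquad
\bar R_j=\frac1L\sum_t\mathbb E_tR_j(t).
$$
Player $j$ obtains $\hat W_j$ and $\hat V_{j,k}$ from (4). His estimate $\hat R_j$ is his average realized reward.

#### 3.2.2 Algorithm Details

**Initialization phase.** All players pull arms $1,\dots,K$ together, in repeated passes. After $\ell$ passes let $\hat\mu$ be the vector of sample means of $X_1,\dots,X_K$, and let $r=\sqrt{2\log T/\ell}$. The phase ends at the first $\ell$ with $\Delta(\hat\mu)>4r$ or $\ell\ge T^{2/3}$. From now on $\ell,r,\hat\mu$ denote the final values, and $p$ minimizes $v(\cdot,\hat\mu)$. A coalition cannot change $X_k(t)$, so all compliant players compute the same values.

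**Rotation phase.** Seats $1,\dots,n$ are the $n$ empirically best arms in order. We call them *solo arms*. Further seats $n+1,\dots,N$ exist only if $N\ge K$. They all lie on the remaining arm, called the *pool*. In round $t$, player $j$ takes seat $((t+j)\bmod N)+1$.

A player is *alarmed* when he sits on a solo arm $k$ and sees $R_j(t)<X_k(t)$. He then pulls the arm of seat 1 for $N\ell$ rounds, which alarms the others. After that he enters the defense phase for good.

**Defense phase.** A fixed calendar, starting at round 1, divides time into *epochs*.

- An epoch consists of an opening *interlude* followed by $D^2$ *blocks*.
- A block consists of a *main part* of $L$ rounds and a closing interlude.
- An interlude has $D^8$ rounds, and every $D$-th one is a *meeting*. The meetings cycle through the arms.

An epoch therefore lasts $\Theta(D^{11})=\Theta(\delta T)$ rounds. At a meeting, every defending player pulls the designated arm. In all other rounds he draws from $(1-\delta)p+\delta\,\mathrm{Unif}[K]$, unless Algorithm 1 specifies otherwise.

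The opening interlude gives common sample means $\tilde\mu$, and we put $\tilde W=W^*(\tilde\mu)$. Each closing interlude gives a common number $U\in[0,1)$ by the method of von Neumann (1951). The players group the successive samples of each arm into disjoint pairs and discard equal pairs. Each remaining pair yields the bit "the first sample is larger". The first $\lceil3\log_2D\rceil$ bits are the binary digits of $U$. If there are too few bits, $U=0$.

A player is *active* in each epoch that starts more than $2N\ell$ rounds after his alarm. He then runs Algorithm 1, in which $Q=\{q\in[0,1]^N:\alpha(q)\le\theta\}$.

> **Algorithm 1: one epoch of an active player $j$**
>
> Compute $\tilde\mu$ and $\tilde W$. Start in watch mode, with $q=(1,\dots,1)$. In each block, do the following.
>
> **Watch mode**
> 1. Use $\sigma_j=(1-\delta)p+\delta\,\mathrm{Unif}[K]$. Compute the estimates from the main part and $U$ from the closing interlude.
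> 2. Put $\hat A_j=\bigl(\hat W_j-(N-1)\hat R_j-\tilde W/N\bigr)/N$. If $\hat A_j>U$, use apportion mode in all later blocks of this epoch.
>
> **Apportion mode**
> 1. Compute $a=\mathrm{Apportion}(\tilde\mu,q)$. Let $\sigma_j$ choose $a_j$ with probability $1-\delta$ and a uniform arm otherwise. Compute the estimates and $U$ as above.
> 2. Put $B_k=\mathbb I[\hat V_{j,k}>U]$ for each arm $k$.
> 3. Add $\delta\bigl(\Psi'(\alpha(q))\tilde W/N-B_{a_i}\bigr)$ to $q_i$, simultaneously for all $i$. Replace the result by its Euclidean projection onto $Q$.

Watch mode punishes a lone deviator, who is very unlikely to be able to end it. A coalition that profits in watch mode soon triggers apportion mode. There the trust of a player rises whenever his assigned arm pays too little, and Theorem 3.1 then gives his reward more weight.

### 3.3 Theoretical Analysis of CORA

#### 3.3.1 Performances

Let $\boldsymbol s$ be the profile in which everyone follows CORA. Assumption 3.1 is in force throughout.

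**Theorem 3.3.** If $\mu_{(n)}>\mu_{(n+1)}$, then for every player $j$,
$$|\mathrm{Reg}_j(T)|\le \frac{72K\log T}{\Delta^2}+O(1).$$
Without this condition, $|\mathrm{Reg}_j(T)|=O(T^{2/3}\sqrt{\log T})$.

*Remark 3.3.* See Appendix A.3.2 for the proof. CORA reaches the optimal welfare and so avoids the price of anarchy of the one-round game.

**Theorem 3.4 (main upper bound).** For every coalition $C$ with $|C|\le\theta N$ and every joint policy $s'_C$,
$$
\mathrm{Rew}_C(s'_C,\boldsymbol s_{-C})\le\Psi(|C|/N)\,TW^*+O(T^{11/12}).
$$
With the default $\Psi$, the right side is $\rho(\theta)\,\mathrm{Rew}_C(\boldsymbol s)+O(T^{11/12})$.

*Remark 3.4.* See Appendix A.3.3 for the proof. The theorem needs no gap between the means and no relation between $N$ and $K$. The coalition may deviate from the first round.

**Theorem 3.5.** If $\mu_{(n)}>\mu_{(n+1)}$, then $\boldsymbol s$ is an $\epsilon$-Nash equilibrium and is $(\Delta/4,\epsilon)$-stable, with $\epsilon=O(\log T)$.

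*Remark 3.5.* See Appendix A.3.4 for the proof. This is the order of $\epsilon$ that Xu et al. (2023) obtain for SMAA.

#### 3.3.2 Collusion Lower Bound

**Theorem 3.6.** Let $2\le c\le N$ and $K=c$, and let all means lie in $[(1-\eta)\bar\mu,\bar\mu]$ for some $\eta\in[0,1)$. Put $F=Tc^2\bar\mu/N$. For every profile $\boldsymbol s$ there are a coalition $C$ of size $c$ and a policy $s'_C$ with
$$
\mathrm{Rew}_C(\boldsymbol s)\le F,\qquad \mathrm{Rew}_C(s'_C,\boldsymbol s_{-C})\ge(1-\eta)\,\gamma(N/c)\,F .
$$
This remains true if the players know the means, observe all actions and have a trusted mediator.

*Remark 3.6.* See Appendix A.3.5 for the proof. We have $\gamma(N/c)>1$ exactly when $c$ does not divide $N$. So for every $N\ge3$ there are instances on which some coalition gains $\Omega(T)$ against any algorithm.

The function $\gamma$ is continuous, and the ratios $N/c$ with $2\le c\le\theta N$ are dense in $[1/\theta,\infty)$. Theorems 3.4 and 3.6 therefore give our main conclusion.

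**Corollary 3.7.** For every $\theta\in(0,1]$, the price of collusion is exactly $\rho(\theta)$, and CORA attains it.

**Example 3.2.** For comparison, run SMAA with $K=N+1$ and generic means, where $\mu_2,\dots,\mu_K$ lie just below $\mu_1/N$. The one-round equilibrium puts everyone on arm 1. By the convergence theorem of Xu et al. (2023), each player pulls that arm in all but $O(\log T)$ rounds in expectation. His choices do not depend on the others' actions.

A coalition of size $c$ can reduce the load on arm 1 to $m$ by sending members to separate small arms. As the small means approach $\mu_1/N$, its reward per round approaches
$$\mu_1\Bigl(1-\frac{N-c}m+\frac{N-m}N\Bigr),$$
compared with $\mu_1c/N$ if it complies. Let $N\to\infty$ with $c/N\to\theta$ and $m/N\to\sqrt{1-\theta}$. The ratio tends to $2/(1+\sqrt{1-\theta})$, which gives the first row of the table in Section 1.

### 3.4 CORA without Knowledge of the Coalition Size

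Taking $\theta=1$ with the default $\Psi$ limits all coalitions to $9/8$. Another choice of $\Psi$ adapts to the size of the coalition.

**Corollary 3.8.** Run CORA with $\theta=1$ and $\Psi(\alpha)=\alpha+\alpha^3/2$. Then every coalition $C$ and every policy $s'_C$ satisfy
$$\mathrm{Rew}_C(s'_C,\boldsymbol s_{-C})\le\Bigl(1+\frac{|C|^2}{2N^2}\Bigr)\mathrm{Rew}_C(\boldsymbol s)+O(T^{11/12}).$$

*Proof.* For $u\ge1/\alpha$ and $l=\lfloor u\rfloor$,
$$\gamma(u)-1\le\frac1{4l(l+1)}\le\frac1{2(l+1)^2}\le\frac{\alpha^2}2 .$$
Hence $\Psi$ is a valid input, and Theorems 3.3 and 3.4 apply. ∎

The quadratic dependence on $|C|/N$ is optimal, since $\rho(1/l)=1+\frac1{4l(l+1)}$.

## 4 Related Works

**Multi-player multi-armed bandits.** Most of the literature assumes cooperative players; see the survey of Boursier and Perchet (2024). Recent work reaches square-root regret even with adversarial rewards and no collision information (Gan, 2026). These guarantees presume that every player follows the protocol.

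**Strategic players in MPMAB.** Boursier and Perchet (2020) introduced selfish robustness when collisions give zero reward. They use rotation and trigger punishments with independent randomization, and our rotation phase and watch-mode strategy follow these ideas. Their formal guarantees concern one deviator, although they remark that their algorithms tolerate several when $N$ is known. Theorem 3.6 shows that sharing makes full robustness impossible.

Xu et al. (2023) is the closest work and the source of our model. Xu et al. (2024) learn one-round equilibria under heterogeneous weights, and Wijewardena and Neely (2024) study one player's worst-case reward under equal sharing. Barnea et al. (2026) sustain information sharing against unilateral deviations. None of these bounds the gain of a coalition in the repeated game.

**Learning equilibria and coalitions.** Brafman and Tennenholtz (2004) asked that learning algorithms be in equilibrium on every instance. Ashlagi et al. (2007) constructed efficient learning equilibria for resource selection with observed actions. Tennenholtz and Zohar (2009) treated symmetric congestion games. They also showed that equilibria resisting several deviators can fail to exist in repeated resource selection games. Monderer and Tennenholtz (2009) showed that a mediator can deter coalitions of size up to $k$ in a known symmetric game if $k!$ divides $N$. The qualitative obstruction and the role of divisibility are thus known. Our contribution is the exact size of the obstruction for shareable arms, together with a decentralized learner that meets it.

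**Techniques.** Apportion extends the classical divisor methods (Balinski and Young, 1982) to seats of unequal weight. The need to punish several possible deviators at once appears as joint rationality in Hörner et al. (2011). Passing from weighted to simultaneous guarantees is the idea of approachability (Blackwell, 1956), which we implement with the method of Zinkevich (2003). Agreement through a common coin goes back to Rabin (1983), and random rounding of statistics is used in replicable learning (Impagliazzo et al., 2022).

## 5 Conclusion

Collusion among players competing for shareable arms cannot be made unprofitable. It can be limited to the factor $\rho(\theta)\le9/8$, and to nothing smaller. Unknown rewards, anonymous deviations and the absence of communication do not increase this factor.

Several questions remain. The factor is optimal over all $N$, but for a fixed $N$ our two bounds can differ. For $\theta=1$ they coincide when $3$ divides $N$. We have not optimized the exponent $11/12$ or the constant in the regret. CORA needs $N$, $T$, $\Gamma$ and the ranks. Finally, we do not claim that carrying out the defense phase is in each compliant player's interest.

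## A Omitted Proofs

### A.1 Proof of Theorem 3.1

Write $\rho=\rho(\alpha)$. The claim is trivial if $\alpha\rho\ge1$ or $\mu=0$, so exclude these cases. With $\bar\omega=1/(1-\alpha)$ we have
$$0\le y_i\le\bar\omega,\qquad\sum_iy_i=N,\qquad\kappa=1-(\rho-1)(\bar\omega-1).$$
For $\nu,b\ge0$ and integers $m\ge1$, define
$$h(\nu,b,m)=\nu\Bigl(\frac bm-\kappa\Bigr)+m-b .$$
We will rescale the means so that $h\ge0$ on every arm at every positive load, and then sum over the arms. There are three ranges of $m$.

- **(P1)** If $m>b/\kappa$, then $h\ge0$ if and only if $\nu\le m(m-b)/(\kappa m-b)$.
- **(P2)** If $b\le m\le b/\kappa$, then $h\ge0$.
- **(P3)** If $m<b$, then $h\ge0$ if and only if $\nu\ge e(b,m):=m(b-m)/(b-\kappa m)$.

Because $\kappa\le1$, both thresholds are nondecreasing in $b$, the first is at least $m/\kappa$, and the second is at most $m$. Hence the minimum in (2) is attained and $d$ is nondecreasing, with $d(0)=1/\kappa\ge1$.

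**Lemma A.1.** Let $j\ge0$ be an integer, let $0\le\omega\le\bar\omega$, and put $b=j\omega$ and $b'=(j+1)\omega$. Then $e(b',m')\le d(b)$ for every positive integer $m'<b'$.

*Proof.* Let $m$ attain the minimum in $d(b)$. Then $m>b$, $d(b)\ge m$ and $h(d(b),b,m)=0$. If $m'\le m$, then $e(b',m')\le m'\le d(b)$.

Now suppose $b<m<m'<b'$. Then $\omega>m'-m\ge1$. Put $u=\omega/(\omega-1)$. From $\omega\le\bar\omega$ we get
$$
u\ge1/\alpha,\qquad\kappa\le1-(\rho-1)(\omega-1)=\omega(1-\rho/u).
\tag{5}
$$

*Case 1: $m'=m+1$.* Choose $t\in(0,1)$ with $(1-t)(m-b)+t(m'-b')=0$, that is, $m+t=(j+t)\omega$. The integer $x=m-j$ satisfies $1\le x\le m$ and $u=(m+t)/x$.

Let $l=\lfloor m/x\rfloor$. Both $m/x$ and $(m+1)/x$ lie in $[l,l+1]$, and $\lfloor u\rfloor=l$. On this interval, convexity gives $1/\zeta\le(2l+1-\zeta)/(l(l+1))$. Therefore
$$
(1-t)\frac xm+t\frac x{m+1}\le\frac{2l+1-u}{l(l+1)}=\frac{\gamma(u)}u\le\frac\rho u .
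$$
We have $b/m=\omega(1-x/m)$ and $b'/m'=\omega(1-x/(m+1))$. So (5) gives $(1-t)b/m+tb'/m'\ge\kappa$. By the choice of $t$,
$$(1-t)h(\nu,b,m)+t\,h(\nu,b',m')\ge0\qquad\text{for all }\nu\ge0 .$$
At $\nu=d(b)$ the first term vanishes, and (P3) finishes this case.

*Case 2: $m'\ge m+2$ and $j\ge1$.* Here $\omega>2$, so $1/\alpha<2$ and $\rho\ge\gamma(5/2)=25/24$. By (5), $\kappa\le23/24$. Put $\nu_0=(\sqrt b+\sqrt{b'})^2/4$. The AM–GM inequality gives
$$h(\nu_0,b,m)\ge2\sqrt{\nu_0b}-b-\kappa\nu_0=\sqrt{bb'}-\kappa\nu_0 ,$$
and the same lower bound holds for $h(\nu_0,b',m')$. Since $1\le b'/b\le2$,
$$\frac{\sqrt{bb'}}{\nu_0}\ge\frac{4\sqrt2}{(1+\sqrt2)^2}>0.97>\kappa .$$
Both values of $h$ are thus nonnegative. By (P1) and (P3), $e(b',m')\le\nu_0\le d(b)$.

*Case 3: $m'\ge m+2$ and $j=0$.* Here $\omega=b'>3$, so $1/\alpha<3/2$ and $\rho\ge\gamma(3/2)=9/8$. By (5), $\kappa\le(9-\omega)/8$. The identity
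$$32\omega-(9-\omega)(1+\omega)^2=(\omega-1)(\omega-3)^2$$
then gives $\kappa(1+\omega)^2\le4\omega$. Hence
$$h(d(0),\omega,m')=\frac\omega{\kappa m'}+m'-1-\omega\ge2\sqrt{\omega/\kappa}-1-\omega\ge0,$$
and (P3) applies. ∎

We return to the theorem. Priorities never increase during Apportion, so the winning priorities are nonincreasing. Let $z>0$ be the last winning priority, let $\nu_k=\mu_k/z$, and let $b_k$ be the final weight of arm $k$. Then $\nu_k\le d(b_k)$ for every $k$. By (P1) and (P2), $h(\nu_k,b_k,m)\ge0$ for all positive integers $m\ge b_k$.

Suppose arm $k$ received $j+1\ge1$ players, and let $b^-$ be its weight before the last of them. That step had priority at least $z$, so $\nu_k\ge d(b^-)\ge1$. Put $\omega=b^-/j$ if $j\ge1$, and $\omega=b_k$ if $j=0$. Then $\omega\le\bar\omega$ and $b^-=j\omega$. Weights arrive in nonincreasing order, so $b_k\le(j+1)\omega$. For $1\le m<b_k$, Lemma A.1 gives
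$$e(b_k,m)\le e((j+1)\omega,m)\le d(b^-)\le\nu_k .$$

Thus $h(\nu_k,b_k,m)\ge0$ for all $k$ and all $m\ge1$. In addition, $\nu_kb_k\ge b_k$ for all $k$, which covers the load zero. Together these say
$$
\nu_k\Bigl(\frac{b_k}{\max\{M_k,1\}}-\kappa\,\mathbb I[M_k>0]\Bigr)\ge b_k-M_k .
$$
The right sides sum to $N-N=0$. Summing over $k$ and multiplying by $z(1-\alpha)$ proves the theorem. ∎

### A.2 Proof of Lemma 3.2

We first show that $P_1,\dots,P_N$ are linearly independent. Suppose $\sum_mc_mP_m=0$. Only $P_1$ puts mass on the point 1, so $c_1=0$. For $m\ge2$, the map $x\mapsto\log(1/x-1)$ sends $P_m$ to the law of $\log S_{m-1}-\log w_1$, where $S_{m-1}=w_2+\dots+w_m$. Put
$$\Phi(z)=\sum_{m\ge2}c_m\mathbb E[S_{m-1}^z].$$
Since $0<S_{m-1}\le N$, this function is continuous on $\operatorname{Re}z\ge0$ and holomorphic on $\operatorname{Re}z>0$.

Taking characteristic functions gives $\Phi(it)\,\mathbb E[w_1^{-it}]=0$ for real $t$. The second factor is nonzero near $t=0$, so $\Phi$ vanishes on a segment of the imaginary axis. Schwarz reflection and the identity theorem give $\Phi\equiv0$. With $\varphi(t)=\mathbb Ee^{tw_1}$, we obtain
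$$\sum_{m\ge2}c_m\varphi(t)^{m-1}=\sum_{l\ge0}\Phi(l)\frac{t^l}{l!}=0\qquad(t\in\mathbb R).$$
The function $\varphi$ takes infinitely many values, so all $c_m$ vanish.

It follows that the vectors $(P_1(E),\dots,P_N(E))$, over Borel sets $E$, span $\mathbb R^N$. Each $\chi_m$ can therefore be chosen as a linear combination of $N$ indicator functions. ∎

### A.3 Proofs in Section 3.3

#### A.3.1 Basic Notations and Lemmas

We may assume that $T$ exceeds a constant depending on the instance and the inputs. Let $\tau$ be the first round in which a compliant player is alarmed, with $\tau=T$ if there is none. Let $\mathrm{err}$ be the positive part of the largest non-solo mean minus the smallest solo mean. A *failure* is any of the following events.

- **(F1)** Initialization ends with $\|\hat\mu-\mu\|_\infty>r$.
- **(F2)** Round $\tau+N\ell$ ends and some compliant player has not been alarmed.
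- **(F3)** An active compliant player computes $\tilde\mu$ with $\|\tilde\mu-\mu\|_\infty>\delta$, or computes one of $\hat W_j,\hat V_{j,k},\hat R_j$ with error above $\delta^3$, or obtains too few bits for $U$.

**Lemma A.2.** The following hold for every coalition and every deviation.

(a) The probability of a failure is $O(1/T)$. Each single estimate or coin in (F3) fails with probability $e^{-\Omega(D)}$, conditionally on the history before its samples are drawn.

(b) If (F1) does not occur, then $\mathrm{err}=O(T^{-1/3}\sqrt{\log T})$.

(c) If $\mu_{(n)}>\mu_{(n+1)}$, then $\Delta>0$. If in addition (F1) does not occur, then
$$\ell\le\frac{72\log T}{\Delta^2}+1,\qquad\mathrm{err}=0,\qquad v(p,\mu)\le\frac{W^*}N-\frac\Delta3 .$$

*Proof.* (a) By Hoeffding's inequality and a union bound over arms and passes, (F1) has probability at most $2KT^{-3}$. Suppose it does not occur, and let $k_1$ be the arm of seat 1.

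If initialization ended with $\Delta(\hat\mu)>4r$, then $\hat\mu_{k_1}>4r$. So $r<1/4$ and
$$\mu_{k_1}\ell>3r\ell>12r^2\ell=24\log T .$$
Otherwise $\ell\ge T^{2/3}$ and $\mu_{k_1}\ge\mu_{(1)}-2r$, so again $\mu_{k_1}\ell\ge24\log T$ for large $T$.

An alarmed player occupies $k_1$ in rounds $\tau+1,\dots,\tau+N\ell$. Each unalarmed compliant player is scheduled there $\ell$ times, and any positive reward on those visits alarms him. Since $\mathbb P(X_{k_1}>0)\ge\mu_{k_1}$, event (F2) has conditional probability at most $NT^{-24}$.

For (F3), let $M^{-j}_k(t)$ count the players other than $j$ on arm $k$. Under $\mathbb E_t$ it is independent of $\pi_j(t)$. By Lemma 3.2, the contribution of round $t$ to $L\hat G_{j,k}[g]$ has conditional mean
$$\mu_k\mathbb E_t\bigl[\sigma_j(k)g(M_k^{-j}(t)+1)+(1-\sigma_j(k))g(M_k^{-j}(t))\bigr]=\mu_k\mathbb E_tg(M_k(t)).$$
Its absolute value is $O(D)$. By Lemma B.1, an error above $\delta^3/K$ has probability at most $2\exp(-\Omega(L\delta^6/D^2))=e^{-\Omega(D)}$. The same lemma covers $\hat R_j$, and also $\tilde\mu$, which uses $\Omega(D^7)$ samples per arm. Under Assumption 3.1, an interlude contains $\Omega(D^7)$ independent pairs that are each unequal with a fixed positive probability. So the coin also fails with probability $e^{-\Omega(D)}$. A union bound proves (a).

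(b) If $\Delta(\hat\mu)>4r$, the solo arms are the true top $n$ arms and $\mathrm{err}=0$. Otherwise $\ell\ge T^{2/3}$ and $\mathrm{err}\le2r$.

(c) The one-round game is finite and symmetric, so it has a symmetric mixed equilibrium $p^\circ$ (Nash, 1951). Each player earns $v(p^\circ,\mu)$ in it. With positive probability all players choose the same arm, and the welfare is then at most $\mu_{(1)}<W^*$. Hence $Nv(p^\circ,\mu)<W^*$, and $\Delta>0$.

Order statistics, $W^*(\cdot)/N$ and $v(p,\cdot)$ are 1-Lipschitz in the sup norm. Hence $\Delta(\cdot)$ is 2-Lipschitz. To bound the stopping time, we read (F1) as including a violation $\|\hat\mu-\mu\|_\infty>r$ after any pass; the union bound in (a) already covers all passes. Then $\Delta(\hat\mu)\ge\Delta-2r$ after every pass, and initialization stops once $6r<\Delta$. This bounds $\ell$. For large $T$ it happens before the cap $T^{2/3}$, so $\Delta(\hat\mu)>4r$ and $\mathrm{err}=0$. Finally,
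$$\frac{W^*}N-v(p,\mu)\ge\Delta(\hat\mu)-2r\ge\max\{2r,\Delta-4r\}\ge\frac\Delta3 .\qquad∎$$

Rounds that follow a failure contribute $O(1)$ in total to any expected reward. Whether a failure has occurred before round $t$ is determined by the past, so we may discard these rounds from sums of conditional expectations.

We next consider the *rotation rounds* $K\ell<t\le\tau$. Let $x_i(t)$ be the expected reward of player $i$ if everyone takes his seat. Each player visits every seat once in $N$ rounds, and the scheduled welfare lies in $[W^*-N\,\mathrm{err},W^*]$. Hence, for any interval $I$ of rotation rounds,
$$
\Bigl|\sum_{t\in I}\bigl(x_i(t)-W^*/N\bigr)\Bigr|\le N+|I|\,\mathrm{err}.
\tag{6}
$$
Call a solo arm *invaded* if it is scheduled for a compliant player and a coalition member pulls it. Let $x'_i(t)$ be the expected reward of $i$ under the actual actions, except that each invaded arm is credited entirely to its scheduled player.

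**Lemma A.3.**

(a) For each player $i$, $\ \mathbb E\sum_{K\ell<t\le\tau}|\mathbb E_tR_i(t)-x'_i(t)|\le N$.

(b) In each rotation round, $\sum_{j\in C}x'_j(t)\le\sum_{j\in C}x_j(t)+N\,\mathrm{err}$.

(c) If $C=\{j\}$ and $\mathrm{err}=0$, then $x_j(t)-x'_j(t)\ge\max\{0,\,x_i(t)-x'_i(t)\}$ for every $i\ne j$.

*Proof.* (a) The summand is at most $\mathbb E_t\sum_{k\text{ invaded}}X_k(t)$. A positive reward on an invaded arm raises an alarm. So the realized sum is zero before round $\tau$ and at most $N$ in round $\tau$. The event $\{K\ell<t\le\tau\}$ is determined by the past, and the tower rule gives the claim.

(b) Suppose the coalition leaves $m$ of its own solo arms empty. It keeps a member on each of its other solo arms, so it has at most $m$ more members on non-solo arms than scheduled. Each extra member adds at most the largest non-solo mean. Each empty solo arm costs at least that mean minus $\mathrm{err}$.

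(c) Nonnegativity follows from (b). Player $i$ loses only if he is in the pool and $j$ leaves a solo arm to join it. Let $\mu_0$ be the mean of the pool. Then $i$ loses at most $\mu_0/2$, while $j$ gives up at least $\mu_0$ and receives at most $\mu_0/2$. ∎

**Lemma A.4.** Let $c=|C|$ satisfy $1\le c<N$ and $c\le\theta N$. Condition on any history at the start of a complete epoch in which all compliant players are active. The coalition's expected average reward per round in that epoch is at most $\Psi(c/N)W^*+O(\delta)$.

*Proof.* Interludes occupy a fraction $O(\delta)$ of the epoch, so it suffices to treat the main parts. Let $H=[N]\setminus C$, and add a subscript $b$ to the statistics of block $b$. The whole reward of each pulled arm is distributed. The coalition's average conditional reward in the main part is therefore
$$u_b=\bar W_b-\sum_{i\in H}\bar R_{b,i}.$$

*Step 1: the compliant players agree.* Given which pairs are unequal, the extracted bits are independent and fair. Extend the bits of block $b$ by auxiliary fair bits to an infinite binary expansion. This gives a uniform variable $U_b^*\in[0,1]$ that is independent of everything up to the end of the main part. Unless the coin fails, $|U_b-U_b^*|\le\delta^3$.

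We define *reference decisions* from the exact statistics and $U_b^*$. If all compliant players are in watch mode, they use the same distribution, so $\bar R_{b,i}$ has a common value $\bar R_b$ on $H$. The reference decision is then to switch when
$$A_b:=\bigl(\bar W_b-(N-1)\bar R_b-\tilde W/N\bigr)/N>U_b^* .$$
In apportion mode, the reference bits are $B^*_{b,k}=\mathbb I[V_{b,k}>U_b^*]$.

Let $S_b$ be the event that $\|\tilde\mu-\mu\|_\infty\le\delta$ and all compliant players made the reference decisions in all blocks before $b$. These events decrease in $b$, and $S_b$ is determined before block $b$. On $S_b$ the compliant players have the same mode and the same trust vector $q_b$, and $|\tilde W-W^*|\le N\delta$.

Suppose $S_b$ holds and (F3) does not occur in block $b$. A compliant player can then depart from a reference decision only if $U_b^*$ lies within $2\delta^3$ of $A_b$ in watch mode, or of some $V_{b,k}$ in apportion mode. This has probability at most $4K\delta^3$. There are $D^2$ blocks, so Lemma A.2(a) gives
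$$\mathbb P(S_b^c)=O(\delta)\qquad\text{for every }b.\tag{7}$$
Let $\mathcal B_1$ and $\mathcal B_2$ be the sets of blocks $b$ for which $S_b$ holds and the mode is watch or apportion, respectively.

*Step 2: watch blocks.* Put $\lambda=(c-1)/(N-1)$. For $b\in\mathcal B_1$,
$$
u_b=(1-\lambda)\bigl(\bar W_b-(N-1)\bar R_b\bigr)+\lambda\bar W_b\le\frac cNW^*+\delta+N\max\{A_b,0\}.
$$
Here we used $\bar W_b\le W^*$ and $(1-\lambda)/N+\lambda=c/N$. Since $A_b\le1$, the number $\max\{A_b,0\}$ is the conditional probability of a reference switch. At most one block of $\mathcal B_1$ has such a switch. As $c/N\le\Psi(c/N)$, we get
$$
\mathbb E\sum_{b\in\mathcal B_1}\bigl(u_b-\Psi(c/N)W^*\bigr)\le\delta D^2+N .
\tag{8}
$$

*Step 3: apportion blocks.* Let $b\in\mathcal B_2$, with assignment $a$. A compliant player $i$ pulls $a_i$ with probability at least $1-\delta$, so $\bar R_{b,i}\ge V_{b,a_i}-\delta$. Apply Theorem 3.1 with means $\tilde\mu$ to each load vector. Then replace $\tilde\mu$ by $\mu$, take $\mathbb E_t$, and average over the main part. This gives
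$$\bar W_b-\sum_iq_{b,i}V_{b,a_i}\le\Psi(\alpha(q_b))\tilde W+2N\delta .$$
Define on $Q$ the concave function
$$f_b(q)=-\sum_iq_iV_{b,a_i}-\Psi(\alpha(q))\tilde W .$$
The indicator vector $\mathbf 1_H$ belongs to $Q$, and $\alpha(\mathbf 1_H)=c/N$. The last two inequalities yield
$$
u_b-\Psi(c/N)W^*\le f_b(\mathbf 1_H)-f_b(q_b)+O(\delta).
\tag{9}
$$

Let $f_b^*$ be $f_b$ with $B^*_{b,k}$ in place of $V_{b,k}$. Since $V_{b,k}\in[0,1]$, its conditional expectation at the end of the main part is $f_b$. The blocks of $\mathcal B_2$ are consecutive. Along them, Algorithm 1 performs projected gradient ascent on the functions $f_b^*$, with step $\delta$ and gradients of norm $O(1)$. The diameter of $Q$ is at most $\sqrt N$. On every sample path, Lemma B.2 therefore gives
$$\sum_{b\in\mathcal B_2}\bigl(f_b^*(\mathbf 1_H)-f_b^*(q_b)\bigr)\le\frac N{2\delta}+O(\delta D^2)=O(D).$$
Taking expectations and using (9), we obtain
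$$\mathbb E\sum_{b\in\mathcal B_2}\bigl(u_b-\Psi(c/N)W^*\bigr)\le O(D).$$

By (7), the blocks outside $\mathcal B_1\cup\mathcal B_2$ also contribute at most $O(D)$. Adding (8) and dividing by $D^2$ proves the lemma. ∎

#### A.3.2 Proof of Theorem 3.3

If everyone complies, nobody is ever alarmed. Initialization changes the regret by at most $K\ell$, and (6) covers all later rounds. Now apply Lemma A.2(c) for the first claim. For the second, apply Lemma A.2(b) and $\ell\le T^{2/3}+1$. ∎

#### A.3.3 Proof of Theorem 3.4

The case $C=\emptyset$ is trivial. So is $C=[N]$, because the total expected reward is at most $TW^*$. Otherwise let $c=|C|$ and
$$g_t=\sum_{j\in C}\mathbb E_tR_j(t)-\Psi(c/N)W^*\le N .$$
We bound $\mathbb E\sum_tg_t$ over four sets of rounds.

1. Initialization has $O(T^{2/3})$ rounds.
2. The rotation rounds contribute at most $O(T^{2/3}\sqrt{\log T})$. This follows from Lemma A.3(a,b), inequality (6), Lemma A.2(b) and $\Psi(c/N)\ge c/N$.
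3. Complete epochs in which all compliant players are active contribute at most $O(\delta T)$ by Lemma A.4. Whether an epoch is of this kind is determined at its start.
4. Unless (F2) occurs, all compliant players are active in each epoch that starts after round $\tau+3N\ell$. The remaining rounds then number at most $3N\ell$ plus two epoch lengths, which is $O(\delta T)$.

Failures add $O(1)$, and $\delta T\le T^{11/12}$. This proves the first statement. The second follows from Theorem 3.3. ∎

#### A.3.4 Proof of Theorem 3.5

Let $C=\{j\}$. Until a failure occurs, all compliant players are defending from round $\tau+2N\ell+1$ onward, and none is active earlier. Whenever they all draw from $(1-\delta)p+\delta\,\mathrm{Unif}[K]$, Lemma A.2(c) gives
$$
\mathbb E_tR_j(t)\le v(p,\mu)+N\delta\le W^*/N-\Delta/3+N\delta .
\tag{10}
$$

Consider a block before which no compliant player has switched modes. For each compliant $i$, the quantity $\bar W-(N-1)\bar R_i$ is exactly the deviator's average conditional reward. If $i$ is active and no failure occurs, then for large $T$,
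$$\hat A_i\le\delta^3+\frac{-\Delta/3+(N+1)\delta}N<0\le U .$$
By induction, nobody switches before a failure. So, until a failure, (10) holds in every non-meeting round after $\tau+2N\ell$.

Fix $i\ne j$ and $\beta\in\{0,\Delta/4\}$, and put
$$g_t=\bigl(\mathbb E_tR_j(t)-W^*/N\bigr)-\beta\bigl(\mathbb E_tR_i(t)-W^*/N\bigr).$$
We bound $\mathbb E\sum_tg_t$ in three parts.

1. Initialization and the $2N\ell$ rounds after $\tau$ contribute $O(\log T)$, by Lemma A.2(c).
2. The rotation rounds contribute at most $O(1)$, by Lemma A.3(a,c) and (6), because $\mathrm{err}=0$ and $\beta\le1$.
3. In each later round before a failure, (10) gives
$$g_t\le-\Delta/12+N\delta+3\,\mathbb I[t\text{ is a meeting}].$$
Any $m$ consecutive rounds contain at most $1+\delta m$ meetings. For large $T$, these rounds therefore contribute at most 3.

Hence $\mathbb E\sum_tg_t\le O(\log T)$. Write $\boldsymbol s'$ for the profile with the deviation. By Theorem 3.3,
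$$
\mathrm{Rew}_j(\boldsymbol s')-\mathrm{Rew}_j(\boldsymbol s)\le\beta\bigl(\mathrm{Rew}_i(\boldsymbol s')-\mathrm{Rew}_i(\boldsymbol s)\bigr)+O(\log T).
$$
The choice $\beta=0$ gives the equilibrium claim, and $\beta=\Delta/4$ gives stability. ∎

#### A.3.5 Proof of Theorem 3.6

The total expected reward under $\boldsymbol s$ is at most $Tc\bar\mu$. Let $C$ consist of the $c$ players with the smallest expected rewards. Then $\mathrm{Rew}_C(\boldsymbol s)\le F$.

Let the coalition put one member on each arm in every round. Write $u=N/c$ and $l=\lfloor u\rfloor$. Every positive integer $m$ satisfies $(m-l)(m-l-1)\ge0$, which rearranges to $1/m\ge(2l+1-m)/(l(l+1))$. Whatever the other players do, the loads are positive and sum to $N$. Therefore
$$
\sum_{k=1}^c\frac{\mu_k}{M_k(t)}\ge(1-\eta)\bar\mu\,c\,\frac{2l+1-u}{l(l+1)}=(1-\eta)\,\gamma(u)\,\frac{c^2\bar\mu}N .
$$
Taking expectations and summing over the rounds proves the theorem. ∎

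## B Auxiliary Lemmas

**Lemma B.1 (Hoeffding, 1963; Azuma, 1967).** If $Z_1,\dots,Z_m$ are martingale differences with $|Z_t|\le B$, then
$$\mathbb P\Bigl(\Bigl|\sum_tZ_t\Bigr|>m\varepsilon\Bigr)\le2e^{-m\varepsilon^2/(2B^2)}.$$
The average of $m$ i.i.d. variables in $[0,1]$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2m\varepsilon^2}$.

**Lemma B.2 (Zinkevich, 2003).** Let $Q$ be a compact convex set of diameter at most $R$, and let $f_1,\dots,f_m$ be concave and differentiable on $Q$. If $q_1\in Q$ and $q_{b+1}=\mathrm{Proj}_Q(q_b+\delta\nabla f_b(q_b))$ for $b<m$, then for every $q\in Q$,
$$
\sum_{b=1}^m\bigl(f_b(q)-f_b(q_b)\bigr)\le\frac{R^2}{2\delta}+\frac\delta2\sum_{b=1}^m\|\nabla f_b(q_b)\|_2^2 .
$$
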